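\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\s}{^\star}
\newcommand{\vt}{\vartheta}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Exact asymptotics for a multi-timescale model:\\
a short proof in the non-lattice case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
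\maketitle

\begin{abstract}
Let $A(\cdot)$ and $B(\cdot)$ be independent light-tailed L\'evy processes with positive means $a$ and $b$, the latter increasing. Let $u>ab$, $\varphi_n\psi_n=n$ and $\varphi_n\to\infty$. Heemskerk and Mandjes found the exact asymptotics of $\PP(A(\psi_nB(\varphi_n))\geqslant un)$ in a fast regime (for non-lattice $A(\cdot)$) and in a slow regime (for non-lattice $B(\cdot)$). We derive both results from one short argument, assuming, as their proof does, that the limiting twisting factor exists in the interior of the relevant domain. After twisting and multiplication by an explicit weight, the law of the excess over the threshold converges weakly by L\'evy's continuity theorem, and the asymptotics follow by integrating a single bounded function. No Edgeworth expansion, Berry--Esseen bound or local limit theorem is invoked. We need only $\psi_n\to0$ or $\psi_n\to\infty$, at any rate. The exponent is obtained as a convergent series. Under the original growth assumptions it reduces to the original finite sum, once a $\liminf$ in the truncation index is corrected to a $\limsup$.
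\end{abstract}

\section{Introduction, preliminaries, notation, literature}

Let $A(\cdot)$ and $B(\cdot)$ be independent real L\'evy processes, where $B(\cdot)$ is increasing. Their exponents
\[
\alpha(\vt):=\log\EE\,\e^{\vt A(1)},\qquad \beta(\vt):=\log\EE\,\e^{\vt B(1)}
\]
are assumed finite near $0$, with $a:=\alpha'(0)>0$ and $b:=\beta'(0)>0$. Fix $u>ab$ and positive sequences with $\varphi_n\psi_n=n$ and $\varphi_n\to\infty$. These assumptions are in force throughout. The quantity of interest is
\[
\xi_n(u):=\PP(C_n\geqslant un),\qquad C_n:=A(\psi_nB(\varphi_n)).
\]
Its exact asymptotics are the main result of Heemskerk and Mandjes \cite[Thms.\ 1 and 2]{HM}, and the purpose of this note is to give a simpler proof. We write $k_n\sim\ell_n$ if $k_n/\ell_n\to1$.

We first collect the standard facts that are used. Let $S_A$ be the strip of all $z\in\CC$ whose real part lies in the interior of $\{\alpha<\infty\}$, and define $S_B$ likewise. The L\'evy--Khintchine formula extends $\alpha$ holomorphically to $S_A$, with $\EE\,\e^{zA(t)}=\e^{t\alpha(z)}$ for all $t\geqslant0$ \cite[Thm.\ 25.17]{SAT}; the same holds for $\beta$. Conditioning on $B(\varphi_n)$ gives
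\begin{equation}\label{mgf}
\EE\,\e^{zC_n}=\e^{\gamma_n(z)},\qquad \gamma_n(z):=\varphi_n\,\beta(\psi_n\alpha(z)),
\end{equation}
provided that $z\in S_A$, $\psi_n\alpha(z)\in S_B$ and $\psi_n\alpha(\re z)\in S_B$. The last condition makes the expectation absolutely convergent.

We call $A(\cdot)$ \emph{non-lattice} if $A(1)$ is not concentrated on any set $c+d\ZZ$. In that case, for real $\vt\in S_A$ and real $t\neq0$,
\begin{equation}\label{nl}
\alpha''(\vt)>0,\qquad \re\alpha(\vt+\ii t)<\alpha(\vt).
\end{equation}
Indeed, $\alpha''(\vt)$ is the variance of a non-degenerate law, and equality in $|\EE\,\e^{(\vt+\ii t)A(1)}|\leqslant\EE\,\e^{\vt A(1)}$ would force $\e^{\ii tA(1)}$ to be almost surely constant. The same applies to $B(\cdot)$.

L\'evy's continuity theorem is used in the following form \cite[Sections 25--26]{BIL}. \emph{If the Fourier transforms of finite measures $\nu_n$ on $\RR$ converge pointwise to that of a probability measure $\nu$, then $\int g\,\dd\nu_n\to\int g\,\dd\nu$ for every bounded Borel function $g$ that is continuous $\nu$-almost everywhere.} (The total masses tend to $1$, so this follows from the usual statement by normalizing.)

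\subsubsection*{Effect of multiple timescales}

In the \emph{fast regime}, $\psi_n\to0$, the variable $C_n$ is a perturbation of $A(bn)$. In the \emph{slow regime}, $\psi_n\to\infty$, the variable $C_n/\psi_n$ is a perturbation of $aB(\varphi_n)$. The following notation turns these into the same problem:
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|ccccc}
 & Z_n & N_n & x_n & F(z,x) & F(z,0)\\ \hline
\text{fast} & C_n-un & n & \psi_n & \beta(x\alpha(z))/x-uz & b\alpha(z)-uz\\
\text{slow} & (C_n-un)/\psi_n & \varphi_n & 1/\psi_n & \beta(\alpha(xz)/x)-uz & \beta(az)-uz
\end{array}
\end{equation}
In each row $N_n\to\infty$ and $x_n\to0$. Moreover $\xi_n(u)=\PP(Z_n\geqslant0)$, and (\ref{mgf}) reads $\EE\,\e^{zZ_n}=\exp(N_nF(z,x_n))$. Since $\alpha(0)=\beta(0)=0$, the singularity of $F$ at $x=0$ is removable.

\subsubsection*{Large deviations, contributions}

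Suppose that $A(\cdot)$ is non-lattice in the fast regime, and that $B(\cdot)$ is non-lattice in the slow regime. Suppose also that $F(\cdot,0)$ has a real critical point $z\s$ in the interior of its domain; this is implicit in \cite{HM}, where the exponents are expanded around that point. We prove that
\begin{equation}\label{main}
\PP(Z_n\geqslant0)\sim\frac{\exp(N_nJ(x_n))}{z\s\sigma\sqrt{2\pi N_n}},
\end{equation}
where $\sigma^2:=F_{zz}(z\s,0)$, and $J(x)$ is the critical value of $F(\cdot,x)$ near $z\s$. The function $J$ is analytic at $0$, and its Taylor series produces the sublinear terms discovered in \cite{HM}.

The change of measure is the one of \cite{HM}; the saving lies in what follows it. In \cite{HM} the twisted distribution function is approximated uniformly, up to $o(N_n^{-1/2})$. This takes four Edgeworth expansions (two per regime, depending on the growth of $\psi_n$), after which each correction term is shown not to contribute. Here we need one second-order Taylor formula and one application of dominated convergence. There are no cases to distinguish, and the rate at which $x_n$ vanishes plays no role.

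\subsubsection*{Literature and motivation}

Exponential twisting goes back to Esscher and Cram\'er \cite{CRA}. Exact asymptotics for i.i.d.\ sums are due to Bahadur and Rao \cite{BR}. The proof in \cite[Thm.\ 3.7.4]{DZ} is the model for \cite{HM} and for its sequel \cite{HM2}, both of which are motivated by overdispersed arrival streams.

The closest general result is the strong large deviation theorem of Chaganty and Sethuraman \cite{CS}. It yields estimates of the type (\ref{main}) for arbitrary sequences, under conditions on their moment generating functions, and is deduced from local limit theorems for the twisted laws. Appealing to it would move the main step into its proof, and we do not use it. Fernando and Hebbar \cite{FH}, sharpening a result of Hennion and Herv\'e \cite{HH}, obtain exact asymptotics for weakly dependent sums by Fourier analysis of the twisted laws.

The device behind Lemma \ref{L2} is classical: multiply a measure by a positive function with compactly supported Fourier transform, and apply the continuity theorem. We take it from Breiman's treatment \cite[Ch.\ 10]{BRE} of the local limit theorem of Shepp and Stone \cite{SHE,STO}; see also \cite[Section 3.5]{DUR}. What this note contributes is the reduction (\ref{table}) and an economical use of that device. A single Taylor remainder controls all frequencies that occur, so the Fourier integral is never split. In addition, the weight decays only polynomially, so the entire likelihood ratio is absorbed into one bounded test function. This removes the usual passage through local estimates, uniform bounds and a summation over intervals.

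\subsubsection*{Organization}

Section \ref{FR} proves (\ref{main}) and states the result for the fast regime. Section \ref{SR} checks that the same proof covers the slow regime. The examples in Section \ref{EX} and the comments in Section \ref{DISC} are not needed for the proofs.

\section{Fast regime}\label{FR}

In this section we work under the following assumption.

\begin{assumption}\label{A1}
We have $\psi_n\to0$, and $b\alpha'(\vt\s)=u$ for some real $\vt\s\in S_A$.
\end{assumption}

Let $A(\cdot)$ be non-lattice, take $Z_n,N_n,x_n,F$ from the first row of (\ref{table}), and put $z\s:=\vt\s$. Then $z\s>0$, because $\alpha$ is convex and $b\alpha'(0)<u$. The following three properties hold.
\begin{itemize}
\item[(P1)] $F$ is holomorphic on an open set $\Omega\subset\CC^2$ containing $\{(z\s+\ii t,0):t\in\RR\}$, and is real at real points. If $(z,x_n)$ and $(\re z,x_n)$ lie in $\Omega$, then $\EE\,\e^{zZ_n}=\exp(N_nF(z,x_n))$.
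\item[(P2)] $F_z(z\s,0)=0$ and $\sigma^2:=F_{zz}(z\s,0)>0$.
\item[(P3)] $\re F(z\s+\ii t,0)<F(z\s,0)$ for all real $t\ne0$.
\end{itemize}
To see this, note that $\beta_1(z):=\beta(z)/z$, with $\beta_1(0):=b$, is holomorphic on $S_B$. Hence
\[
F(z,x)=\alpha(z)\,\beta_1(x\alpha(z))-uz\quad\text{is holomorphic on}\quad
\Omega:=\{(z,x):z\in S_A,\ x\alpha(z)\in S_B\},
\]
and (P1) follows from (\ref{mgf}). As $F(z,0)=b\alpha(z)-uz$, Assumption \ref{A1} and (\ref{nl}) give (P2) and (P3), with $\sigma=\sigma_+^{\QQ}:=\sqrt{b\alpha''(\vt\s)}$.

Sections \ref{S21}--\ref{S23} prove (\ref{main}). They use nothing but (P1)--(P3), together with $z\s>0$, $N_n\to\infty$ and $x_n\to0$.

\subsection{Analysis of twisting factor}\label{S21}

By (P1), (P2) and the analytic implicit function theorem, there is a real-valued analytic function $z(x)$, defined for real $x$ near $0$, with
\[
z(0)=z\s,\qquad F_z(z(x),x)=0.
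\]
Hence $J(x):=F(z(x),x)$ is analytic near $0$, and $J'(x)=F_x(z(x),x)$. Thus
\begin{equation}\label{series}
J(x)=\sum_{k=0}^\infty j_kx^k,\qquad j_0=F(z\s,0),\qquad j_1=F_x(z\s,0).
\end{equation}
From now on $n$ is so large that this series converges at $x_n$ and that the twisting factor $z_n:=z(x_n)$ is defined and positive.

\subsection{Change of measure}\label{S22}

Put $Y_n:=z_nZ_n$ and $\delta_n:=\EE\,\e^{Y_n}=\exp(N_nJ(x_n))$. Define the probability measure $\QQ_n$ by $\dd\QQ_n=\delta_n^{-1}\e^{Y_n}\dd\PP$. Then
\begin{equation}\label{com}
\PP(Z_n\geqslant0)=\delta_n\Delta_n,\qquad
\Delta_n:=\EE_{\QQ_n}\big(\e^{-Y_n}1\{Y_n\geqslant0\}\big).
\end{equation}
Write $\chi_n(t):=\EE_{\QQ_n}\e^{\ii tY_n}$ and $\kappa:=z\s\sigma$.

\begin{lemma}\label{L1}
For every real $t$ we have $\chi_n(t/\sqrt{N_n})\to\e^{-\kappa^2t^2/2}$. For every $T>0$ there is a $c>0$ such that, for all large $n$,
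\[
|\chi_n(t)|\leqslant\e^{-cN_nt^2}\qquad(|t|\leqslant T).
\]
\end{lemma}

\begin{proof}
Fix $T$. By compactness there is an $\eta>0$ such that $(z(x)(1+\ii t),x)\in\Omega$ whenever $|t|\leqslant T$ and $|x|\leqslant\eta$. Since $F_z(z(x),x)=0$, Taylor's formula gives, on this rectangle,
\[
F\big(z(x)(1+\ii t),x\big)=J(x)-t^2R(t,x),\qquad
R(t,x):=z(x)^2\int_0^1(1-r)\,F_{zz}\big(z(x)(1+\ii rt),x\big)\,\dd r.
\]
The function $R$ is continuous, $R(0,0)=\kappa^2/2>0$, and $\re R(t,0)>0$ for $t\neq0$ by (P3). After decreasing $\eta$, we therefore have $\re R\geqslant c$ on the rectangle, for some $c>0$. Both claims follow, because (P1) gives $\chi_n(t)=\exp(-N_nt^2R(t,x_n))$ for $|t|\leqslant T$ and large $n$.
\end{proof}

\subsection{Analysis of \texorpdfstring{$\Delta_n$ as $n\to\infty$}{Delta}}\label{S23}

Let $h(t):=(\max\{1-|t|,0\})^2$. Two integrations by parts give
\begin{equation}\label{weight}
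p(y):=\frac1{2\pi}\int_{\RR}h(t)\,\e^{\ii ty}\,\dd t=\frac{2\,(y-\sin y)}{\pi y^3},\qquad p(0)=\frac1{3\pi}.
\end{equation}
So $p$ is continuous and strictly positive, and $y^2p(y)\to2/\pi$ as $|y|\to\infty$. By Fourier inversion, $p$ is a probability density with characteristic function $h$.

\begin{lemma}\label{L2}
As $n\to\infty$, we have $\kappa\sqrt{2\pi N_n}\,\Delta_n\to1$.
\end{lemma}

\begin{proof}
Consider the finite measures
\[
\nu_n(\dd y):=\kappa\sqrt{2\pi N_n}\;p(y)\,\QQ_n(Y_n\in\dd y).
\]
Fix $s\in\RR$. By (\ref{weight}), Fubini's theorem and a change of variable,
\[
\int_\RR\e^{\ii sy}\,\nu_n(\dd y)
=\kappa\sqrt{\frac{N_n}{2\pi}}\int_\RR h(t)\,\chi_n(s+t)\,\dd t
=\frac{\kappa}{\sqrt{2\pi}}\int_\RR h\Big(\frac t{\sqrt{N_n}}-s\Big)\,\chi_n\Big(\frac t{\sqrt{N_n}}\Big)\,\dd t.
\]
The last integrand vanishes unless $|t|/\sqrt{N_n}\leqslant T:=|s|+1$. By Lemma \ref{L1} it is therefore dominated by $\e^{-ct^2}$ for large $n$, and it tends to $h(s)\,\e^{-\kappa^2t^2/2}$. Hence the Fourier transform of $\nu_n$ converges pointwise to $h$, which is that of $p(y)\,\dd y$.

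The function $g(y):=\e^{-y}1\{y\geqslant0\}/p(y)$ is bounded, and continuous except at $0$. L\'evy's continuity theorem now yields
\[
\kappa\sqrt{2\pi N_n}\,\Delta_n=\int_\RR g\,\dd\nu_n\to\int_\RR g(y)\,p(y)\,\dd y=\int_0^\infty\e^{-y}\,\dd y=1.\qedhere
\]
\end{proof}

Together with (\ref{com}), this proves (\ref{main}).

\subsection{Result}

It remains to return to the original notation. We have $nJ(\psi_n)=\gamma_n(z_n)-z_nun$ with $\gamma_n'(z_n)=un$, which is the quantity expanded in \cite[Section 2.3]{HM}. Since $n\psi_n^{k-1}=\varphi_n\psi_n^k$, the coefficients of that expansion are $\bar v_k:=j_{k-1}$. They depend on $\alpha$, $\beta$ and $u$ only, and (\ref{series}) gives $\bar v_2=\frac12\beta''(0)\alpha(\vt\s)^2$. As $J$ is analytic, the terms with $k>m$ add up to $O(\varphi_n\psi_n^{m+1})$. We have proved the following.

\begin{theorem}\label{T1}
Let Assumption \ref{A1} hold and let $A(\cdot)$ be non-lattice. Then, as $n\to\infty$,
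\[
\xi_n(u)\sim\frac1{\vt\s\sigma_+^{\QQ}\sqrt{2\pi n}}
\exp\Big(\big(b\alpha(\vt\s)-\vt\s u\big)n+\sum_{k=2}^{\infty}\bar v_k\varphi_n\psi_n^k\Big),
\]
where the series converges for large $n$. The series may be stopped at any $m\geqslant1$ for which $\varphi_n\psi_n^{m+1}\to0$. In particular, if $\limsup_n\log\psi_n/\log n<0$, as is assumed in \cite{HM}, it may be stopped at the finite index
\[
m_+:=\max\Big\{k\geqslant1:\limsup_{n\to\infty}\varphi_n\psi_n^k>0\Big\}.
\]
\end{theorem}

Properties (P1)--(P3) also hold, with the same $F$ and $N_n$, for $x_n=0$ and $Z_n=A(bn)-un$. So (\ref{main}) applies to this sequence too, and we recover \cite[Cor.\ 1]{HM} without appealing to \cite{BR}.

\begin{corollary}
Under Assumption \ref{A1}, for non-lattice $A(\cdot)$, we have $n^{-1}\log\xi_n(u)\to b\alpha(\vt\s)-\vt\s u$. If moreover $n\psi_n\to0$, then $\xi_n(u)\sim\PP(A(bn)\geqslant un)$.
\end{corollary}

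\begin{remark}\label{R1}
In \cite{HM} the index $m_+$ is defined with $\liminf$ in place of $\limsup$. The two indices agree precisely when the first sequence $\varphi_n\psi_n^k$ omitted there tends to $0$. The argument in \cite{HM} uses this property, and it holds for instance if $\varphi_n\sim n^f$ with $f>1$. For general sequences, Theorem \ref{T1} shows that the $\liminf$ version is true if and only if the terms it omits add up to $o(1)$. This can fail; see Example \ref{E1}. The same comment applies to $m_-$ below.\hfill$\Diamond$
\end{remark}

\begin{remark}\label{R2}
Lemma \ref{L1} also settles the lattice case of the fast regime. Let Assumption \ref{A1} hold, let $A(\cdot)$ take values in $d\ZZ$, and suppose that $A(1)$ is not concentrated on any set $c+d'\ZZ$ with $d'>d$. Then (P1) and (P2) hold, and (P3) holds for $0<|t|<2\pi/d$. Hence Lemma \ref{L1} is valid for $T<2\pi/(\vt\s d)$. Put $r_n:=d\lceil un/d\rceil-un\in[0,d)$ and $d_n:=z_nd$, so that $Y_n\in z_nr_n+d_n\ZZ$. Fourier inversion on this set and summation of a geometric series give
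\[
\Delta_n=\frac{d_n}{2\pi}\int_{-\pi/d_n}^{\pi/d_n}\frac{\e^{-(1+\ii t)z_nr_n}}{1-\e^{-(1+\ii t)d_n}}\,\chi_n(t)\,\dd t .
\]
Replace $t$ by $t/\sqrt n$ and apply dominated convergence, noting that $d_n\to\vt\s d$. It follows that Theorem~\ref{T1} holds with the factor $1/\vt\s$ replaced by $d\,\e^{-\vt\s r_n}/(1-\e^{-\vt\s d})$. For $un\in d\ZZ$ this is the formula of \cite[Remark 2]{HM}.\hfill$\Diamond$
\end{remark}

\section{Slow regime}\label{SR}

No new estimate is required in this regime; we only have to verify (P1)--(P3).

\begin{assumption}\label{A2}
We have $\psi_n\to\infty$, and $a\beta'(a\tau\s)=u$ for some real $\tau\s$ with $a\tau\s\in S_B$.
\end{assumption}

Let $B(\cdot)$ be non-lattice, take $Z_n,N_n,x_n,F$ from the second row of (\ref{table}), and put $z\s:=\tau\s$. Then $z\s>0$, because $z\mapsto\beta(az)$ is convex with slope $ab<u$ at $0$. The function $\alpha_1(z):=\alpha(z)/z$, with $\alpha_1(0):=a$, is holomorphic on $S_A$. Hence
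\[
F(z,x)=\beta\big(z\,\alpha_1(xz)\big)-uz\quad\text{is holomorphic on}\quad
\Omega:=\{(z,x):xz\in S_A,\ z\,\alpha_1(xz)\in S_B\},
\]
and (P1) follows from (\ref{mgf}), applied at $z/\psi_n$. As $F(z,0)=\beta(az)-uz$ with $a>0$, Assumption \ref{A2} and (\ref{nl}) for $\beta$ give (P2) and (P3), with $\sigma=\sigma_-^{\QQ}:=a\sqrt{\beta''(a\tau\s)}$.

Thus (\ref{main}) holds. Its exponent $\varphi_nJ(1/\psi_n)$ equals $\gamma_n(\vt_n)-\vt_nun$, where $\vt_n:=z_n/\psi_n$ solves $\gamma_n'(\vt_n)=un$. The coefficients of the expansion in \cite[Section 3]{HM} are therefore $\bar w_k:=j_k$, and (\ref{series}) gives $\bar w_1=\frac12\beta'(a\tau\s)\alpha''(0)(\tau\s)^2$. The terms with $k>m$ add up to $O(\varphi_n\psi_n^{-m-1})$. This proves the second theorem.

\begin{theorem}\label{T2}
Let Assumption \ref{A2} hold and let $B(\cdot)$ be non-lattice. Then, as $n\to\infty$,
\[
\xi_n(u)\sim\frac1{\tau\s\sigma_-^{\QQ}\sqrt{2\pi\varphi_n}}
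\exp\Big(\big(\beta(a\tau\s)-\tau\s u\big)\varphi_n+\sum_{k=1}^{\infty}\bar w_k\varphi_n\psi_n^{-k}\Big),
\]
where the series converges for large $n$. The series may be stopped at any $m\geqslant0$ for which $\varphi_n\psi_n^{-m-1}\to0$. In particular, if $\liminf_n\log\psi_n/\log n>0$, as is assumed in \cite{HM}, it may be stopped at the finite index
\[
m_-:=\max\Big\{k\geqslant0:\limsup_{n\to\infty}\varphi_n\psi_n^{-k}>0\Big\}.
\]
\end{theorem}

Applying (\ref{main}) also with $x_n=0$ and $Z_n=aB(\varphi_n)-u\varphi_n$, we recover \cite[Cor.\ 2]{HM}.

\begin{corollary}
Under Assumption \ref{A2}, for non-lattice $B(\cdot)$, we have $\varphi_n^{-1}\log\xi_n(u)\to\beta(a\tau\s)-\tau\s u$. If moreover $\varphi_n/\psi_n\to0$, then $\xi_n(u)\sim\PP(aB(\varphi_n)\geqslant u\varphi_n)$.
\end{corollary}

\section{Examples}\label{EX}

The first example shows that the change of truncation index in Remark \ref{R1} is necessary. The second explains why Section \ref{SR} contains no counterpart of Remark \ref{R2}. In both, $A(t)=t+W(t)$ for a standard Brownian motion $W(\cdot)$, the process $B(\cdot)$ is Poisson with rate $1$, and $u=2$. Thus $\alpha(z)=z+z^2/2$, $\beta(z)=\e^z-1$ and $a=b=1$.

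\begin{example}\label{E1}
Let $\psi_n=n^{-2}$ for even $n$ and $\psi_n=n^{-1}$ for odd $n$. This is the fast regime, with $\vt\s=1$ and $\bar v_2=9/8$, and the growth assumption of \cite{HM} holds. The sequence $\varphi_n\psi_n^2$ equals $1/n$ for even $n$ and $1$ for odd $n$, while $\varphi_n\psi_n^3\to0$. The $\liminf$ definition gives an empty sum in the exponent. By Theorem~\ref{T1}, the resulting formula misses a factor $\e^{9/8}$ along the odd integers.\hfill$\Diamond$
\end{example}

\begin{example}\label{E2}
For $B(\cdot)$ lattice with span $d$, it is stated in \cite[Remark 3]{HM} that Theorem~\ref{T2} holds with $1/\tau\s$ replaced by $ad/(1-\e^{-a\tau\s d})$. This is not true in general. Take $\varphi_n=\lfloor n^{1/4}\rfloor$, so that $\psi_n\geqslant\varphi_n^3$, $m_-=0$, $\tau\s=\log2$ and $\sigma_-^\QQ=\sqrt2$. By Stirling's formula,
\[
q_n:=\PP(B(\varphi_n)=2\varphi_n)\sim\frac{\e^{(1-2\log2)\varphi_n}}{\sqrt{4\pi\varphi_n}},
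\]
so the stated formula amounts to $\xi_n(2)\sim2q_n$.

Given $B(\varphi_n)=k$, the variable $C_n$ is Normal with mean and variance $k\psi_n$. It reaches the level $2n=2\varphi_n\psi_n$ with probability $\frac12$ if $k=2\varphi_n$, and with probability at most $\exp(-\psi_n/(4\varphi_n))=o(q_n)$ if $k<2\varphi_n$. Moreover $\PP(B(\varphi_n)>2\varphi_n)\leqslant q_n$, since beyond $2\varphi_n$ each Poisson probability is at most half the preceding one. Hence $\xi_n(2)\leqslant(\frac32+o(1))\,q_n$.\hfill$\Diamond$
\end{example}

\section{Discussion and concluding remarks}\label{DISC}

The proof separates the two features of the result. The sublinear terms in the exponent are the Taylor terms of the critical value $J$. The prefactor depends only on $F(\cdot,0)$, and its derivation needs no more than continuity of the remainder $R$ in the small parameter. This is why the growth rate of $\psi_n$ enters only when the series is truncated.

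The L\'evy structure served only to verify (P1)--(P3), so (\ref{main}) holds for every sequence $Z_n$ with these properties, given $z\s>0$, $N_n\to\infty$ and real $x_n\to0$. The slow regime with lattice $B(\cdot)$ lies outside Theorems 1 and 2 of \cite{HM}, and we give no formula for it. Example \ref{E2} shows that the fluctuations of $A(\cdot)$ can affect the prefactor in that case.

\end{document}
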